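# A NOTE ON COMMITTEES FOR SMOOTH PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We show that, in the linearization of a smooth learning problem with $m$ parameters, every version space has $2k$ members whose disagreements cover a fraction $\min\{k/m,\,1/\sqrt m\}$ of its disagreement region. This is exactly optimal for $k\le\sqrt m$, and the order $1/\sqrt m$ cannot be improved by any committee of polynomial size. For the balls that define the disagreement coefficient it can be improved, and we find the rate up to a factor $O(\sqrt{\ln\ln k})$.

Mahalanabis [Mah11], sharpening [Fri09], bounds the limiting disagreement coefficient of a smooth problem by $O(m)$. His inequality can be read as saying that one pair of hypotheses $\pm h$ already disagrees on an $\Omega(1/m)$ fraction of the disagreement region. Active learners often replace the version space by a small committee [SOS92], so we ask how much of that region $k$ pairs can cover.

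Let $K\subseteq\mathbb R^m$ be an origin-symmetric convex body, let $V$ be a nonempty finite family of nonzero vectors, and write $|v|_K=\max_{h\in K}|v^th|$. Define

$$\Gamma_k(K,V)=\frac{\sum_{v\in V}|v|_K}{\max_{h_1,\dots,h_k\in K}\sum_{v\in V}\max_{i\le k}|v^th_i|},\qquad \Gamma(m,k)=\sup_{K,V}\Gamma_k(K,V). \tag{1}$$

In the linearization of [Fri09], each $v$ stands for a point of the decision boundary. The disagreement region of a set $H$ of hypotheses has mass $\sum_v(\max_{H}v^th-\min_{H}v^th)$. Thus $1/\Gamma_k$ is the fraction of the disagreement region of $K$ covered by the best committee $\{\pm h_1,\dots,\pm h_k\}$. The upper bounds in Propositions 1 and 3 hold, with the same proofs, for integrals over $v$ in place of sums.

Earlier work concerns $k=1$ and $k\ge m$. The ratio in [Mah11] is $\Gamma_1$. Its supremum over $V$ is the 1-summing constant of the norm $|\cdot|_K$, and the equality $\Gamma(m,1)=m$ is a classical consequence of Auerbach's lemma (see [AG25] for recent work on this constant). At the other end, Barvinok [Bar12, Lemma 3.1] finds $4m$ points of $K$ that approximate $|v|_K$ within a factor $3\sqrt m$ for all $v$ at once. No such uniform guarantee is possible with fewer than $m$ points. For $k$ near $\sqrt m$, the first result gives only $\Gamma(m,k)=O(m)$, and so does subsampling the second. We show that $\lceil\sqrt m\rceil$ pairs already achieve the ratio $\sqrt m$.

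**Proposition 1.** *For all $m\ge2$ and $k\ge1$,*

$$\Gamma(m,k)\le\max\Big\{\frac mk,\ \sqrt m\Big\}. \tag{2}$$

*More generally, let $j\ge1$ and $D=\binom{m+j-1}{j}$. For every $K$ there are random points $h_1,\dots,h_k\in K$ such that*

$$\mathrm E\max_{i\le k}|v^th_i|\ \ge\ \min\{k/D,\ D^{-1/(2j)}\}\,|v|_K\qquad\text{for all }v\in\mathbb R^m. \tag{3}$$

Summing (3) over $V$ with $j=1$ gives (2). The law of the committee does not depend on $V$, so it can be drawn without knowing the data distribution. We obtain it by volume sampling [DRVW06] from John's decomposition, a relative of the rounding in [Nik15]. The use of tensor powers for $j>1$ is taken from [Bar12, LN19].

**Proof :**
(Proposition 1) We may assume $k\le D$, since the right side of (3) is constant for $k\ge D$. The compact set $\{h^{\otimes j}:h\in K\}$ spans the $D$-dimensional space of symmetric tensors. By John's theorem (see [Bar12, Theorem 2.3.1]), we can identify this space with $\mathbb R^D$ so that the set lies in the unit ball and contains finitely many unit vectors $u_a=y_a^{\otimes j}$, $y_a\in K$, with

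$$\sum_a c_au_au_a^t=I,\qquad c_a>0,\qquad \sum_a c_a=D.$$

Draw a set $S$ of $k$ indices with probability $\binom Dk^{-1}\det\big(\sqrt{c_ac_b}\,u_a^tu_b\big)_{a,b\in S}$, and let the committee be $\{y_a:a\in S\}$. Write $\sigma_k(B)$ for the sum of the principal $k\times k$ minors of $B$. By the Cauchy–Binet formula, every index set $A$ satisfies

$$\Pr[S\subseteq A]=\binom Dk^{-1}\sigma_k(B_A),\qquad B_A=\sum_{a\in A}c_au_au_a^t. \tag{4}$$

In particular, the probabilities add up to 1.

Fix $v\neq0$. There is $w\in\mathbb R^D$ with $(v^th)^j=w^th^{\otimes j}$ for all $h$. Scale $v$ so that $\|w\|=1$, which gives $|v|_K\le1$. Put $M=\max_{a\in S}|w^tu_a|$. The left side of (3) is then $\mathrm E\,M^{1/j}$.

Let $X=|w^tu_a|$, where the index $a$ is drawn with probability $c_a/D$. Then $0\le X\le1$ and $\mathrm EX^2=1/D$. For $0<x\le1$ put

$$q=q(x)=\Pr[X>x],\qquad r=r(x)=\big(\mathrm E\min\{X/x,1\}^2\big)^{1/2}.$$

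Since $X\le\min\{X/x,1\}\le1$, we have $D^{-1/2}\le r\le1$.

We apply (4) to $A=\{a:|w^tu_a|\le x\}$, in an orthonormal basis that begins with $w$. The first diagonal entry of $B_A$ is $\beta=D\,\mathrm E[X^2\mathbf 1_{X\le x}]$. Let $1-z$ be the mean of the other diagonal entries. Then $0\le z\le1$, because $0\preceq B_A\preceq I$. The trace of $B_A$ is $D(1-q)$, so

$$(D-1)z=Dq+\beta-1\le Dr^2-1. \tag{5}$$

Bound each minor in (4) by the product of its diagonal entries (Hadamard's inequality), and apply Maclaurin's inequality to the last $D-1$ entries. With $\alpha=k/D$ this gives

$$\Pr[M\le x]\le\alpha\beta(1-z)^{k-1}+(1-\alpha)(1-z)^k\le\frac{\alpha\beta+(1-\alpha)(1-z)}{1+(k-1)z}.$$

By the equality in (5),

$$\Pr[M>x]\ge\frac{\alpha\big(1-\beta+(D-1)z\big)}{1+(k-1)z}=\frac{kq}{1+(k-1)z}. \tag{6}$$

By the inequality in (5),

$$\frac{1+(k-1)z}{r^{2-1/j}}\le\frac{D-k}{D-1}\,r^{1/j-2}+\frac{(k-1)D}{D-1}\,r^{1/j}.$$

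The right side is convex in $\ln r$. It equals $D^{1-1/(2j)}$ at $r=D^{-1/2}$ and $k$ at $r=1$, so it is at most $L=\max\{D^{1-1/(2j)},k\}$. Hence (6) gives $\Pr[M>x]\ge(k/L)\,q\,r^{1/j-2}$.

This lower bound can be integrated exactly. The function

$$F(x)=x^2r^2=\mathrm E\min\{X,x\}^2=\int_0^x2y\,q(y)\,dy$$

satisfies $\big(F^{1/(2j)}\big)'=\frac1jx^{1/j-1}q\,r^{1/j-2}$ except at finitely many points. Therefore

$$\mathrm E\,M^{1/j}=\int_0^1\frac1jx^{1/j-1}\Pr[M>x]\,dx\ \ge\ \frac kL\,F(1)^{1/(2j)}=\frac kL\,D^{-1/(2j)}=\min\{k/D,\ D^{-1/(2j)}\}.\qquad∎$$

We next show that both terms of (2) are sharp.

**Proposition 2.** *Let $m\ge2$.*

*(i) If $k\le\sqrt m$, then $\Gamma(m,k)=m/k$.*

*(ii) If $m\to\infty$ and $\sqrt m\le k=o(m)$, then $\Gamma(m,k)=(1-o(1))\sqrt m$.*

*(iii) If $m$ is a power of $4$, then $\Gamma(m,k)\ge\Big(\frac1{\sqrt m}+\frac{2k}{m(m+2)}\Big)^{-1}$.*

*(iv) If $\ell\ge1$ and $k\le m^\ell$, then $\Gamma(m,k)\ge\sqrt m/(12\ell)$.*

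So the guaranteed coverage grows exactly linearly up to $k=\sqrt m$ and then stalls. Along powers of 4 we can locate both ends of this plateau. For $m\ge16$, (iii) gives $\Gamma(m,k)>m/k$ for every $k>\sqrt m$, so the range in (i) is exact. Also by (iii), the conclusion of (ii) persists for all $\sqrt m\le k=o(m^{3/2})$. It fails for $k\ge m^{3/2}$, where (3) with $j=2$ gives $\Gamma(m,k)\le(2^{-1/4}+o(1))\sqrt m$.

**Proof :**
(Proposition 2) The upper bounds come from (2). Note that $\Gamma(m,k)\ge1$, and that $\Gamma(m,k)$ is nondecreasing in $m$, as one sees by replacing $K$ with $K\times[-1,1]$.

Let $V$ consist of $N$ unit vectors in $\mathbb R^m$ whose pairwise inner products are at most $\epsilon$ in absolute value. Take $K=\operatorname{conv}(\pm V)$ in the span of $V$, so that $|v|_K=1$ on $V$. The sum in the denominator of (1) is convex in each $h_i$, so it is maximized with all $h_i\in\pm V$. It is then at most $k+\epsilon N$. Hence

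$$\Gamma(m,k)\ge(\epsilon+k/N)^{-1}. \tag{7}$$

It remains to insert known systems of vectors.

For (i), take the standard basis. This is the example in [Mah11, Remark 2].

For (ii), we use a variant of the construction in [FMT12]. Let $p\le\sqrt m$ be the largest prime congruent to 3 modulo 4, so that $p=(1-o(1))\sqrt m$. Delete a column from Paley's Hadamard matrix of order $p+1$. This leaves $p+1$ sign vectors of length $p$ with pairwise inner products $\pm1$. Place these vectors on each of the $p(p+1)$ lines of $\mathbb F_p^2$, and divide by $\sqrt p$. Distinct lines share at most one point, so we get $N\ge p^3$ unit vectors in $\mathbb R^{p^2}$ with $\epsilon=1/p$. Now (7) gives $\Gamma(m,k)\ge p/(1+k/p^2)$.

For (iii), Kerdock codes give $m/2+1$ orthonormal bases of $\mathbb R^m$ such that vectors from different bases have inner product $\pm1/\sqrt m$ [CCKS97]. Apply (7) to their union.

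For (iv), we use the vectors of [DeV07]. We may assume $m\ge16$. Take a prime $p\in[\sqrt m/2,\sqrt m]$ and $d=\lceil4\ell\rceil$. Then $p\ge m^{1/4}$, so $k\le p^d$. If $d<p$, take the normalized indicator vectors of the graphs of all polynomials of degree at most $d$ over $\mathbb F_p$. They have $N=p^{d+1}$ and $\epsilon=d/p$, so $\Gamma(m,k)\ge p/(d+1)$. This bound is trivial if $d\ge p$, and $p/(d+1)\ge\sqrt m/(12\ell)$. ∎

In the definition of the disagreement coefficient, the body is tied to the data. There $V$ spans $\mathbb R^m$, the body is the ball

$$K_V=\Big\{h:\sum_{v\in V}|v^th|\le1\Big\},$$

and the limiting coefficient is $2\Gamma_1(K_V,V)$. The example for (i) is such a ball, so $m/k$ is still the exact worst case for $k\le\sqrt m$. The plateau at $\sqrt m$, however, does not occur for balls.

**Proposition 3.** *Let $m\ge2$, let $V$ span $\mathbb R^m$, and let $n$ be an integer with $1\le n\le m$ and $n^{4n}\le k$. Then*

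$$\Gamma_k(K_V,V)\le32\max\{m/k,\ \sqrt{m/n}\}. \tag{8}$$

*Moreover, there are absolute constants $c,C>0$ such that, for $16\le k\le e^m$,*

$$c\Big(\frac mk+\sqrt{\frac m{\ln k}}\Big)\le\sup_V\Gamma_k(K_V,V)\le C\Big(\frac mk+\sqrt{\frac{m\ln\ln k}{\ln k}}\Big). \tag{9}$$

For instance, at $k=m$ the worst ratio has order $\sqrt m$ for general bodies, but is $o(\sqrt m)$ for balls. The proof starts with a change of density, in the spirit of [Pis86], which we read off from an optimal committee.

**Proof :**
(Proposition 3) For the moment let $K$ be arbitrary. Fix optimal $h_1,\dots,h_k$ in (1), and put

$$T_v=\max_i|v^th_i|,\qquad\kappa=\sum_vT_v,\qquad\theta=\sum_v|v|_K,\qquad\Gamma=\theta/\kappa.$$

Assign each $v$ to one $h_i$ that attains $T_v$. For some $i$, the values $T_v$ assigned to $h_i$ add up to at most $\kappa/k$, so removing $h_i$ lowers the objective by at most $\kappa/k$. Adding $h\in K$ in its place then raises the objective by at least $\sum_v(|v^th|-T_v)_+$. By optimality,

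$$\sum_v\big(|v^th|-T_v\big)_+\le\kappa/k\qquad\text{for all }h\in K. \tag{10}$$

Now let $K=K_V$. If $n=1$, then (8) follows from (2). If $n^3>m$, use (3) with $j=n$. Here $D\le m^n\le k$, so $\Gamma\le D^{1/(2n)}\le\sqrt{2em/n}$. We may therefore assume $n\ge2$ and $n^3\le m$.

Define a probability measure on $V$ by $\mu(v)=\frac12(T_v/\kappa+|v|_K/\theta)$. Norms, inner products and expectations below refer to $\mu$. The functions $v\mapsto v^th/\mu(v)$, $h\in\mathbb R^m$, form an $m$-dimensional space $\mathcal F$. Under this correspondence $K_V$ becomes $\mathcal B=\{f\in\mathcal F:\|f\|_1\le1\}$, and $\mathrm E\max_{f\in\mathcal B}|f|=\theta$. By the definition of $\mu$ and by (10),

$$|f|\le2\theta\quad\text{and}\quad\mathrm E(|f|-2\kappa)_+\le\kappa/k\qquad\text{for all }f\in\mathcal B. \tag{11}$$

Suppose that (8) fails, and put $\lambda=\theta/\sqrt m$. Then

$$\kappa<\frac{\lambda\sqrt n}{32}\qquad\text{and}\qquad\frac{2\theta\kappa}k=\frac{2\lambda^2m}{k\Gamma}<\frac{\lambda^2}{16}.$$

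Let $\tilde f$ denote $f$ clipped to $[-2\kappa,2\kappa]$. For $f\in\mathcal B$, (11) gives

$$\|f-\tilde f\|_2\le\lambda/4,\qquad\|f\|_2\le2\kappa+\lambda/4\le\lambda\sqrt n/2. \tag{12}$$

We claim that there are orthonormal functions $g_1,\dots,g_{n^2}\in\mathcal F$ with

$$\mu\big(|g_i|\ge\lambda/8\big)\ge4/n. \tag{13}$$

Suppose that fewer than $n^2$ have been chosen. Let $P$ be the orthogonal projection of $\mathcal F$ onto their span, and let $Q=I-P$. Any orthogonal projection $R$ on $\mathcal F$ satisfies

$$\mathrm E\max_{f\in\mathcal B}|Rf|\le\sqrt{\operatorname{rank}R}\ \max_{f\in\mathcal B}\|Rf\|_2,$$

because $|Rf|\le\|Rf\|_2(\sum_i\phi_i^2)^{1/2}$ pointwise for an orthonormal basis $(\phi_i)$ of its range. Applying this to $P$ and $Q$, and using (12), we get

$$\lambda\sqrt m=\theta\le\lambda n^{3/2}/2+\sqrt m\,\max_{f\in\mathcal B}\|Qf\|_2.$$

Since $n^3\le m$, some $f\in\mathcal B$ has $\|Qf\|_2\ge\lambda/2$. Let $g=Qf/\|Qf\|_2$, so that $\langle g,f\rangle\ge\lambda/2$. We use (12), and then split the inner product according to whether $|g|\ge\lambda/8$:

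$$\frac\lambda4\le\langle g,\tilde f\rangle\le\frac\lambda8\|f\|_1+2\kappa\sqrt{\mu(|g|\ge\lambda/8)}.$$

Hence $\mu(|g|\ge\lambda/8)\ge\lambda^2/(16\kappa)^2\ge4/n$. We take $g$ as the next function, which proves the claim.

Let $Z(v)$ count the indices $i$ with $|g_i(v)|\ge\lambda/8$. Then $Z\le n^2$, and $\mathrm EZ\ge4n$ by (13), so $\mu(Z\ge n)\ge3/n$. There are at most $(2n^2)^n\le n^{3n}$ ways to choose a set $J$ of $n$ indices and signs $(s_i)_{i\in J}$. For one such choice, the inequalities $s_ig_i\ge\lambda/8$, $i\in J$, hold together on a set of measure at least $3n^{-3n-1}\ge3/k$.

The function $f=n^{-1/2}\sum_{i\in J}s_ig_i$ has $\|f\|_1\le\|f\|_2=1$, so it lies in $\mathcal B$. On the set just found, $f\ge\lambda\sqrt n/8>4\kappa$. Thus $\mathrm E(|f|-2\kappa)_+\ge6\kappa/k$, which contradicts (11). This proves (8).

For the upper bound in (9), take the largest $n$ with $n^{4n}\le k$. It is at most $m$ and has order $\ln k/\ln\ln k$. For the lower bound, the standard basis gives a ratio of at least $m/k$. Next, let the empirical measure of $V$ tend to the uniform measure on the unit sphere. The rescaled bodies $K_V$ then tend to the Euclidean unit ball. For uniform $v$ and $\|h_i\|\le1$, the usual subgaussian estimate gives $\mathrm E\max_{i\le k}|v^th_i|\le\sqrt{2\ln(2k)/m}$. So the supremum in (9) is also at least $\sqrt{m/(2\ln(2k))}$. ∎

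Finally we return to general bodies and allow committees of any size. Let $\epsilon(m,N)$ be the least $\epsilon$ for which some $N\times N$ matrix of rank at most $m$ is within $\epsilon$ of the identity in every entry. This is the $m$-th Kolmogorov width of the $N$-dimensional cross-polytope in the maximum norm.

**Proposition 4.** *Let $W(m,k)=\sup_N\min\{N/k,\ 1/\epsilon(m,N)\}$, where $1/0=\infty$. For all $m$ and $k$,*

$$\tfrac14W(m,k)\le\Gamma(m,k)\le16\,W(m,k).$$

Rank bounds are used in [PTM26] to approximate convex bodies by polytopes. Proposition 4 says that for committees the rank problem is equivalent to ours, up to constant factors.

**Proof :**
(Proposition 4) Fix $N$ and let $\epsilon=\epsilon(m,N)$. The constant matrix with entries $1/2$ shows that $\epsilon\le1/2$. Take a rank factorization $(v_a^th_b)_{a,b\le N}$ of an optimal matrix, and let $V=(v_a)$ and $K=\operatorname{conv}\{\pm h_b\}$. The numerator in (1) is at least $N/2$. As in the proof of (7), the denominator is at most $k+\epsilon N$. This gives the lower bound.

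Conversely, take any $K$ and $V$, and use the notation of (10). Let $n=\lceil k\Gamma/8\rceil$. Draw $v_1,\dots,v_n$ independently, choosing $v$ with probability $|v|_K/\theta$. For each $v$ fix $h_v\in K$ with $v^th_v=|v|_K$, and put

$$A_{ab}=v_a^th_{v_b}/|v_a|_K,\qquad\tau_a=T_{v_a}/|v_a|_K.$$

The matrix $A$ has rank at most $m$ and unit diagonal. We have $\mathrm E\tau_a=1/\Gamma$. For $b\ne a$, independence and (10) give $\mathrm E(|A_{ab}|-\tau_a)_+\le1/(k\Gamma)$. By Markov's inequality, each index $a$ satisfies

$$\tau_a\le4/\Gamma\qquad\text{and}\qquad\sum_{b\ne a}(|A_{ab}|-\tau_a)_+\le1/2$$

with probability at least $1/2$. Hence some outcome has $N\ge n/2\ge k\Gamma/16$ such indices.

The principal submatrix on these indices can be written as $I+S+E$, where $|E_{ab}|\le4/\Gamma$ and $S$ has absolute row sums at most $1/2$. Then $(I+S)^{-1}$ exists and has absolute row sums at most 2. The matrix $(I+S)^{-1}(I+S+E)=I+(I+S)^{-1}E$ has rank at most $m$, so $\epsilon(m,N)\le8/\Gamma$. Therefore $W(m,k)\ge\Gamma/16$. ∎

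**Remark 5.** The version space need not be symmetric or convex. Given a compact set $H\subseteq\mathbb R^m$, apply (2) to $K=\operatorname{conv}(H-H)$ in its span. By convexity, the optimal $h_i$ can be taken to be differences $h_i'-h_i''$ of members of $H$. These $2k$ members cover at least a fraction $\min\{k/m,1/\sqrt m\}$ of the disagreement region of $H$. Asymmetric committees do not improve this for $k\le\sqrt m$. For the cross-polytope and the standard basis, the region has mass $2m$, while any $2k$ members cover at most the sum of their $\ell_1$ norms, which is at most $2k$.

**Remark 6.** We do not know whether the factor $\sqrt{\ln\ln k}$ in (9) is needed, or whether the plateau extends to all $k=o(m^{3/2})$ when $m$ is not a power of 4. For superpolynomial $k$, Proposition 4 reduces the order of $\Gamma(m,k)$ to that of $\epsilon(m,N)$. The bounds on the latter that we know of leave a logarithmic gap [Alo09].
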